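\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Sig}{\Sigma}
\newcommand{\Gam}{\Gamma}
\newcommand{\oo}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\sse}{\subseteq}
\newcommand{\es}{\emptyset}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mon}{\mathrm{mon}}

\begin{document}
\title{A Note on Smallest Monitors for B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A monitor for a property of infinite words is a deterministic finite automaton
whose verdicts are correct and which can reach a verdict from each of its
states. It is not obliged to report at the first opportunity, so it may be far
smaller than the standard monitor. We ask how small a monitor can be when the
property is given by a nondeterministic B\"uchi automaton with $n$ states, and
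how hard it is to find a small one.

Every monitorable liveness property has a monitor with at most $n^4$ states.
This monitor can be built in polynomial time, although it is PSPACE-complete to
decide whether a liveness property is monitorable. The reason is a general fact:
in every monoid of relations on $n$ points, some product of fewer than $n^4$
generators contains a relation from the minimal ideal.

For arbitrary monitorable properties, where $2^n$ states can be necessary, we
construct in polynomial space a monitor which is at most $n$ times larger than a
smallest one. For every fixed $0<\eps<1$, approximating the smallest size within
the factor $n-n^\eps$ is NEXPTIME-hard, even for safety properties. Here the
alphabet is part of the input.
\end{abstract}

\section*{Introduction}
In runtime verification one sees only a finite part of an execution. This part
is \emph{good} if all its infinite continuations satisfy the specification, and
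it is \emph{bad} if none does. Following Pnueli and Zaks \cite{PZ}, an
$\oo$-regular specification is monitorable if every finite execution can be
prolonged to a good or a bad one. The standard monitor announces a good or bad
prefix as soon as it appears. For a B\"uchi automaton with $n$ states it is
obtained from the subset construction and has at most $2^n$ states.

Diekert, Muscholl, and Walukiewicz \cite{DMW} work with a more liberal notion. A
monitor must never be wrong and must always remain able to reach a verdict, but
it may overlook good and bad prefixes. For instance, if the factor $bb$ is
forbidden, then three states suffice, however complicated the rest of the
specification is. They show that smallest monitors are not unique, and they warn
that such monitors may say little about the property. Their examples lead to a
question which, to our knowledge, has not been studied. How much does this
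freedom save in general, and can the savings be found? A smallest monitor
measures the memory which every sound finite-state observer needs if it is never
to give up.

Our first result is that for liveness properties the exponential blow-up
disappears. From a B\"uchi automaton with $n$ states accepting $L$ we compute in
polynomial time a word $w$ of length less than $n^4$ such that
\[
 L \text{ is live and monitorable} \iff \Sig^*w\Sig^\oo\sse L .
\]
So it is enough to wait for $w$. That some such word exists is shown in
\cite{DMW}, building on Staiger \cite{Staiger}, but the bounds obtained there
for the word and for the monitor are exponential in $n$. Monitorability is
PSPACE-complete even for live languages \cite{DMW}. Thus, unless
$\mathrm{P}=\mathrm{PSPACE}$, it is easier to build a monitor for a liveness
property than to find out whether there is one.

The proof rests on a statement about arbitrary nondeterministic automata: the
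relation of some short word contains a relation from the minimal ideal of the
transition monoid. The closest results we know need additional hypotheses. Carpi
\cite{Carpi} and Kiefer and Mascle \cite{KM} construct short words of minimum
rank in unambiguous automata, see also \cite{KR}. Blondel, Jungers, and Olshevsky
\cite{BJO} find short positive products in primitive sets of matrices without
zero rows or columns. Without such hypotheses, reaching the minimal ideal can
take $2^n-1$ letters \cite{Ryz}. We show that covering one of its elements is
always cheap, and a positive verdict needs no more than that.

Negative verdicts can require $2^n$ states. Nevertheless, we show that a
canonical core followed by two pattern matchers is never far from optimal. This
yields, in polynomial space, a monitor within a factor $n$ of the smallest one.
In the last part we prove that the factor $n-n^\eps$ is already NEXPTIME-hard,
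for safety properties over alphabets given with the input. Hence, unless
$\mathrm{PSPACE}=\mathrm{NEXPTIME}$, the best ratio achievable in polynomial
space is $n$ up to lower order terms.

Known bounds on monitor size, as in \cite{KV,Aceto}, concern monitors which must
detect all violations or preserve given verdicts. Kushwaha, Purandare, and Dwyer
\cite{KPD} shrink monitors for lossy streams by over-approximating the subset
construction. Our lower bound passes through a separation problem for
nondeterministic automata. For deterministic automata, the existence of a
separator of a given size is NP-complete \cite{KLS}.

\section{Preliminaries}\label{sec:prel}
Throughout, $\cA=(Q,\Sig,\delta,I,F)$ is a nondeterministic B\"uchi automaton
(\emph{BA}) with $n\ge1$ states over a finite nonempty alphabet, and
$L=L(\cA)$. For $x\in\Sig^*$ let $[x]$ be the set of pairs $(p,q)$ such that $x$
labels a path from $p$ to $q$. We write $x\equiv y$ if $[x]=[y]$. For $P\sse Q$
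we denote by $P\cdot x$ the image and by $x\cdot P$ the preimage of $P$ under
$[x]$, omitting braces around singletons. A word $x$, possibly empty, is a
\emph{loop at $q$} if $(q,q)\in[x]$. A \emph{component} is a class of mutually
reachable states.

A word $x$ is \emph{good} if $x\Sig^\oo\sse L$, \emph{bad} if
$x\Sig^\oo\cap L=\es$, and \emph{decided} in either case. These properties
depend only on $I\cdot x$, and they are inherited by all extensions $xy$. The
language $L$ is \emph{live} if no word is bad. If $F=Q$, then $L$ is a
\emph{safety} property.

As in \cite{DMW}, a \emph{monitor} for $L$ is a finite deterministic transition
system with at most two distinguished states $\bot$ and $\top$, the
\emph{verdicts}, such that:
\begin{itemize}
\item from every state some verdict is reachable;
\item all words leading from the initial state to $\bot$ are bad, and all words
leading from it to $\top$ are good.
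\end{itemize}
Deterministic transition systems always have one initial state and a total
transition function. We call $L$ \emph{monitorable} if it has a monitor. Then
every word has a decided extension, and we let $\mon(L)$ be the least number of
states of a monitor, verdicts included. The subset construction shows
$\mon(L)\le 2^n$, see \cite{DMW}.

A word is \emph{positive} if it has no bad extension, \emph{negative} if it has
no good extension, and \emph{mixed} if it has extensions of both kinds. If $L$
is monitorable, then each word is of exactly one of these three types.

The states of the \emph{matcher} for a word $f$ are the $|f|+1$ prefixes of $f$.
It starts in the empty prefix, advances when it reads the next letter of $f$,
and returns to the empty prefix on any other letter. The state $f$ is a sink and
serves as a verdict. It is reachable from every state, and every word leading to
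it from the initial state has the factor $f$.

\section{Short words and the minimal ideal}\label{sec:ideal}
Initial and final states play no role in this section. The relations $[x]$ form
a finite monoid. Let $J$ be the set of words $z$ such that $[z]$ belongs to its
minimal ideal. Then $J$ is a nonempty two-sided ideal of $\Sig^*$. Since the
minimal ideal is contained in every nonempty ideal, we have
\begin{equation}\label{eq:factor}
 \forall z\in J\ \forall f\in\Sig^*\ \exists s,t\in\Sig^*:\ z\equiv sft .
\end{equation}
Fix $N\ge1$ such that $x^{N}\equiv x^{2N}$ for all $x$. We need the standard
identity
\begin{equation}\label{eq:return}
 (zx)^Nz\equiv z\qquad\text{for all } z\in J,\ x\in\Sig^*.
\end{equation}
To check it, write $e=(zx)^N=zx'$. By (\ref{eq:factor}) we have
$z\equiv sz(x't)$ for some $s,t$. Hence $z\equiv s^Nz(x't)^N$, which implies
$z\equiv z(x't)^N$. The last word begins with $e$, and $ee\equiv e$. So
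$ez\equiv z$.

\begin{theorem}\label{thm:ideal}
Given $\cA$, one can compute in polynomial time a word $w$ with
$|w|\le n^4-n^2$ such that $[y]\sse[w]$ for some $y\in J$.
\end{theorem}

The word $w$ will be a product of at most $n$ pieces. The procedure which
produces the pieces is taken from Kiefer and Mascle \cite[Lemmas 10 and 11]{KM},
with a stopping condition adapted to ambiguous automata.

\begin{lemma}\label{lem:sat}
For each state $q$ one can compute in polynomial time loops $u_q$ and $v_q$ at
$q$, of length at most $(n^3-n)/2$ each, such that for every loop $y$ at $q$:
\begin{enumerate}
\item if $b$ begins with $v_q$, then $q\cdot yb=q\cdot b$;
\item if $a$ ends with $u_q$, then $ay\cdot q=a\cdot q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $p$ a companion of $q$ if $\{p,q\}\sse q\cdot y_p$ for some word $y_p$.
Consider the graph on the $n(n+1)/2$ sets of one or two states which has an arc
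from $P$ to $P'$ with label $c\in\Sig$ whenever $P'\sse P\cdot c$. A search from
$\{q\}$ finds all companions, together with words $y_p$ of length less than
$n(n+1)/2$.

Start with the empty word $v$. While some companion $p$ satisfies
$p\cdot v\not\sse q\cdot v$, replace $v$ by $y_pv$. Since
$q\cdot y_pv\supseteq q\cdot v\cup p\cdot v$, the set $q\cdot v$ grows strictly.
After at most $n-1$ steps we obtain a loop $v_q$ of the required length. If $y$
is a loop at $q$, then $q\cdot y$ contains $q$ and consists of companions.
Therefore $q\cdot yv_q=q\cdot v_q$, and the first assertion follows. For the
second one, reverse all arcs. \qed
\end{proof}

A component is \emph{persistent} if some word of $J$ is a loop at one of its
states. As $J$ is an ideal, each of its states then has a loop in $J$. The
algorithm will not need to know which components are persistent.

\begin{lemma}\label{lem:loop}
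Let $q$ belong to a persistent component. If $y$ begins with $v_q$, ends with
$u_q$, and satisfies $yy\equiv y$, then $y$ is a loop at $q$.
\end{lemma}

\begin{proof}
Let $z\in J$ be a loop at $q$ and $e=(zy)^N$. By (\ref{eq:return}) we have
$q\in ez\cdot q$. Since $e$ ends with $u_q$, Lemma~\ref{lem:sat} gives
$ez\cdot q=e\cdot q$. So $e$ is a loop at $q$. Moreover $e\equiv ey$, and the
other half of Lemma~\ref{lem:sat} yields
$q\in q\cdot e=q\cdot ey=q\cdot y$. \qed
\end{proof}

Put $w_q=u_qv_q$. With a sequence of states $\sigma=(q_1,\dots,q_k)$ we
associate the word $w=w_{q_1}\cdots w_{q_k}$. For each $i$ we factorize
$w=a_ib_i$ and define a set $B_i$ by
\[
 a_i=w_{q_1}\cdots w_{q_{i-1}}u_{q_i},\qquad
 b_i=v_{q_i}w_{q_{i+1}}\cdots w_{q_k},\qquad
 B_i=q_i\cdot b_i .
\]
For the analysis we also choose $z\in J$ with $zwz\equiv z$. By
(\ref{eq:return}), the word $z=(z_0w)^{N-1}z_0$ will do for any $z_0\in J$. Call
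a set $P\sse Q$ \emph{fixed} if $P\cdot zw=P$.

\begin{lemma}\label{lem:fixed}
\begin{enumerate}
\item If $q_i$ belongs to a persistent component, then $y_i=b_iza_i$ is a loop
at $q_i$, and $B_i$ is fixed.
\item If $P,P'$ are fixed and $P\cdot x=P'\cdot x$ for some word $x$, then
$P=P'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $y_iy_i=b_izwza_i\equiv y_i$, so $y_i$ is a loop by
Lemma~\ref{lem:loop}. Lemma~\ref{lem:sat} shows
$B_i\cdot zw=q_i\cdot y_ib_i=B_i$. For the second assertion let $e=zw\in J$. By
(\ref{eq:return}), a fixed set satisfies
$P=P\cdot(ex)^Ne=(P\cdot x)\cdot(ex)^{N-1}e$. So it is determined by
$P\cdot x$. \qed
\end{proof}

A state $q$ is \emph{new} for $\sigma$ if $q\cdot v_q\ne B_i\cdot w_q$ for all
$i$ such that $q_i$ lies in the component of $q$. This can be tested in
polynomial time. The sequence $\sigma$ is \emph{admissible} if each $q_j$ is new
for $(q_1,\dots,q_{j-1})$. States may be repeated in an admissible sequence.

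\begin{lemma}\label{lem:count}
If $C$ is a persistent component, then an admissible sequence has at most $|C|$
entries in $C$.
\end{lemma}

\begin{proof}
We first show by induction on $k$ that the sets $B_i$ with $q_i\in C$ are
pairwise different. When a state $q$ is appended, these sets are replaced by the
sets $B_i\cdot w_q$, which remain different by Lemma~\ref{lem:fixed}. If
$q\in C$, then the set $q\cdot v_q$ is added, and it differs from the others
because $q$ is new.

Now let $q_i\in C$. Since $b_iza_i$ is a loop at $q_i$, there is a state
$p_i\in B_i\cap C$ with $q_i\in p_i\cdot za_i$. It follows that
$B_i\sse p_i\cdot zw\sse B_i\cdot zw=B_i$. Thus $p_i$ determines $B_i$, and the
states $p_i$ are pairwise different. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ideal}]
Begin with the empty sequence. As long as there is a new state whose component
$C$ has contributed fewer than $|C|$ entries, append such a state. This takes
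polynomial time and ends with an admissible sequence of length at most $n$. Its
word $w$ has length at most $n(n^3-n)$. At the end no state of a persistent
component is new, for appending it would contradict Lemma~\ref{lem:count}.

Choose $z$ as above. We show $[wzw]\sse[w]$, which suffices since $wzw\in J$.
Let $(p,p')\in[wzw]$. As $[zw]$ is idempotent, there is a path from $p$ to $p'$
with label $w(zw)^{n+2}$. It visits some state $q$ after two of the prefixes
$w(zw)^j$ with $1\le j\le n+1$. Hence
\[
 (p,q)\in[wzw],\qquad (q,q)\in[zw],\qquad (q,p')\in[zw].
\]
In particular, the component of $q$ is persistent, so $q$ is not new. Let $q_i$
be an entry in this component with $q\cdot v_q=B_i\cdot w_q$. Since $zwu_q$ is a
loop at $q$, we also have $q\cdot v_q=(q\cdot zw)\cdot w_q$. Both $q\cdot zw$
and $B_i$ are fixed. Therefore $q\cdot zw=B_i$ by Lemma~\ref{lem:fixed}.

This gives $p'\in q_i\cdot b_i$. It also gives
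$q\cdot zwza_i=q_i\cdot y_i\ni q_i$. So the word
$wzw\,zwza_i\equiv wza_i=a_iy_i$ leads from $p$ to $q_i$. By
Lemma~\ref{lem:sat} the word $a_i$ does so, too. Altogether
$(p,p')\in[a_ib_i]=[w]$. \qed
\end{proof}

\begin{remark}\label{rem:nfa}
If an NFA with $n$ states accepts all words of $\Sig^*f\Sig^*$ for some $f$,
then by (\ref{eq:factor}) it accepts all words of $\Sig^*w\Sig^*$, where
$|w|<n^4$. In a complete deterministic automaton $[y]\sse[w]$ means $[y]=[w]$,
so there $w$ is a reset word whenever one exists.
\end{remark}

\section{Constructions of small monitors}\label{sec:con}
From now on $w$ denotes the word of Theorem~\ref{thm:ideal}.

\subsection{Monitors for liveness properties}\label{sec:live}

\begin{lemma}\label{lem:pos}
If $L$ is monitorable and $x$ is positive, then $xw$ is good.
\end{lemma}

\begin{proof}
Let $y\in J$ with $[y]\sse[w]$. Some extension $xyv$ is decided, hence good.
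Then $x(yv)^Ny$ is good, and so is $xy$ by (\ref{eq:return}). Since
$I\cdot xy\sse I\cdot xw$, the word $xw$ is good. \qed
\end{proof}

\begin{theorem}\label{thm:live}
Let $L$ be accepted by a BA with $n$ states. Then $L$ is live and monitorable if
and only if $\Sig^*w\Sig^\oo\sse L$. In this case $L$ has a monitor with at most
$n^4$ states, which can be computed from the BA in polynomial time.
\end{theorem}

\begin{proof}
If $L$ is live and monitorable, then all words are positive and
Lemma~\ref{lem:pos} gives the inclusion. Conversely, the inclusion implies that
no word is bad and that the matcher for $w$, with verdict $\top$, is a
monitor. \qed
\end{proof}

No such bound holds for the standard monitor. Over $\Sig=\{a,b\}$, the language
$\Sig^*a\Sig^ka\Sig^\oo$ has a BA with $k+3$ states, whereas the standard
monitor has to tell apart all words of length $k+1$. On the other hand, the
exponent $4$ cannot be lowered below $2$.

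\begin{example}\label{ex:quad}
We use a cycle with a tail, a familiar device for slowly synchronizing automata
with a sink \cite{Mar}. For $k\ge2$ take the states $1,\dots,k-1$ and
$p_0,\dots,p_k$, where $p_k$ is a sink. The letter $a$ maps $p_j$ to $p_{j+1}$
for $j<k$ and fixes the other states. The letter $b$ maps $p_0,\dots,p_{k-1}$ to
$1$, each $i<k-1$ to $i+1$, and $k-1$ to $p_0$. The letter $c$ fixes all states.

Let $L$ consist of the words which do not end in $c^\oo$, and of the words
$xc^\oo$ such that the reversal of $x$ maps $p_0$ to $p_k$. Reversing the arcs
and adding three states, we get a BA for $L$ with $2k+3$ states. All states are
reachable from $p_0$, so a word is good if and only if its reversal maps all
states to $p_k$. The word $(a^kb)^k$ does this, and so does every word
containing it. Hence $L$ is live and monitorable.

Now place tokens on $p_0,1,\dots,k-1$. At any time at most one of them is on
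$p_0,\dots,p_{k-1}$, and each must read $k$ letters $a$ there to reach the sink.
So good words have length at least $k^2$, and $\mon(L)>k^2$.
\end{example}

The verdict $\bot$ behaves quite differently. The following automaton, which we
use again in Section~\ref{sec:hard}, is due to Ryzhikov \cite[Theorem 4]{Ryz}.

\begin{example}\label{ex:counter}
For $k\ge2$, the \emph{counter} has the state set $C=\{c_1,\dots,c_k\}$ and the
letters $d_1,\dots,d_k$, with
\[
 c_j\cdot d_i=
 \begin{cases}
  \{c_j\} & \text{if } i<j,\\
  \{c_1,\dots,c_{j-1}\} & \text{if } i=j,\\
  C & \text{if } i>j.
 \end{cases}
\]
Give $P\sse C$ the value $\sum_{c_j\in P}2^{j-1}$. If $j$ is the least index in
a nonempty $P$, then $d_j$ lowers the value by one, and no other letter lowers
it. So every subset can be emptied, and a shortest word which empties $C$ has
length $2^k-1$.

Make all states initial and final. Each state lies on a loop, so a word is bad
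exactly if it empties $C$, and no word is good. This safety property has
$\mon(L)=2^k$. The example also shows that we cannot require $w\in J$ in
Theorem~\ref{thm:ideal}.
\end{example}

\subsection{The general case}\label{sec:gen}
Let $L$ be monitorable. Write $x\approx y$ if there is no $u$ such that one of
the words $xu$, $yu$ is good and the other one is bad. This relation is
transitive: if $xu$ is good and $x'u$ is bad, then for any $y$ we can extend $u$
until $yu$ is decided, so $x\not\approx y$ or $y\not\approx x'$. Thus $\approx$
is a right-congruence.

Any two positive words are equivalent. If $x$ is positive and $yu$ is bad, then
extending $u$ until $xu$ is decided shows $x\not\approx y$. So the positive
words, if there are any, form one class. The same holds for the negative words.
The remaining classes consist of mixed words. They form the \emph{core} of $L$,
and we let $g$ be their number.

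If there is no negative word, then $L$ is live and Theorem~\ref{thm:live}
applies. Otherwise, let $h$ be the least number such that every negative word
$x$ has a bad extension $xv$ with $|v|\le h$.

\begin{proposition}\label{prop:sandwich}
Let $L$ be monitorable, not live, and accepted by a BA with $n$ states. Then
\[
 g+h+1\ \le\ \mon(L)\ \le\ g+nh+1+n^4 .
\]
\end{proposition}

\begin{proof}
Consider any monitor. If $x$ and $y$ lead to the same state, then every $u$ has
an extension $u'$ such that $xu'$ and $yu'$ receive the same verdict. Hence
$x\approx y$. So mixed words reach at least $g$ states, and none of these is
reached by a negative word. Take a negative word which needs $h$ more letters to
become bad. A shortest path from its state to a verdict ends in $\bot$ and
visits at least $h+1$ states, all reached by negative words. This proves the
lower bound.

Let $Q^-$ be the union of the sets $I\cdot x$ over all negative $x$. For each
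$q\in Q^-$ choose a negative $x_q$ with $q\in I\cdot x_q$. Starting with the
empty word $f$, treat the states $q\in Q^-$ in turn, each time appending at most
$h$ letters to $f$ so that $x_qf$ becomes bad. In the end $|f|\le|Q^-|\,h$, and
no accepting run starts in $Q^-\cdot f$. Hence $xf$ is bad for every negative
$x$.

Take the transition system on the classes of $\approx$. Replace the negative
class by the matcher for $f$ with verdict $\bot$. Replace the positive class, if
it exists, by the matcher for $w$ with verdict $\top$. Each matcher is entered
at its initial state. Call the result $\cM_\cA$. Its verdicts are correct by the
choice of $f$ and by Lemma~\ref{lem:pos}. Since every mixed word has a bad
extension, a verdict is reachable from every state. The monitor $\cM_\cA$ has at
most
\begin{equation}\label{eq:size}
 g+|Q^-|\,h+1+n^4
\end{equation}
states, where the last summand is needed only if positive words exist. \qed
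\end{proof}

As usual, the output of a space-bounded algorithm does not count towards its
space.

\begin{theorem}\label{thm:approx}
Given a BA with $n$ states which accepts a monitorable language $L$, one can
compute in polynomial space a monitor for $L$ with at most $n\cdot\mon(L)$
states.
\end{theorem}

\begin{proof}
First try all transition systems with at most $n^4$ states, in order of size,
and output the first monitor found. If there is none, then $\mon(L)>n^4$. In
this case $L$ is not live by Theorem~\ref{thm:live}, and we output $\cM_\cA$.

If there is no positive word, then $g=0$ and $\cM_\cA$ has at most
$nh+1\le n\cdot\mon(L)$ states. Suppose there is a positive word. Then
$Q^-\ne Q$, since otherwise $xf$ would be bad for every $x$. Also $n\ge2$, since
a one-state BA with a good word accepts $\Sig^\oo$. Hence (\ref{eq:size}) is at
most $(n-1)(g+h+1)+n^4\le n\cdot\mon(L)$.

It remains to bound the space. Whether $x$ is good or bad can be decided from
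$I\cdot x$ in polynomial space, because universality and emptiness of BAs are in
PSPACE \cite{SVW}. The type of a word, the relation $\approx$, the distance to a
bad extension, and the correctness of a candidate monitor are then reachability
questions in graphs whose vertices have polynomial size. So they can be answered
in polynomial space as well.

We represent a core class by its lexicographically least set $I\cdot x$. To
generate $f$, we represent $x_q$ by the least suitable set $I\cdot x_q$, store
the relation of the prefix generated so far, and always append the least letter
which reduces the distance to a bad extension. In this way any letter of $f$ can
be recomputed when needed, and the transitions of $\cM_\cA$ can be written down
one at a time. \qed
\end{proof}

\section{Deciding the size of a smallest monitor}\label{sec:hard}
\subsection{The complexity for B\"uchi automata}
The factor $n$ in Theorem~\ref{thm:approx} comes from treating the states of
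$Q^-$ one after another. It turns out that this loss can hardly be avoided.

\begin{theorem}\label{thm:hard}
The following problem is NEXPTIME-complete:
\begin{itemize}
\item {\bf Input:} A BA $\cA$, including its alphabet, and a number $m$ in
binary.
\item {\bf Question:} Does $L(\cA)$ have a monitor with at most $m$ states?
\end{itemize}
Moreover, for each fixed $0<\eps<1$ it is NEXPTIME-hard to distinguish
$\mon(L(\cA))\le m$ from $\mon(L(\cA))>(n-n^\eps)\,m$, where $n$ is the number
of states of $\cA$. This holds even if all states of $\cA$ are final.
\end{theorem}

\begin{corollary}
Unless $\mathrm{PSPACE}=\mathrm{NEXPTIME}$, the factor $n$ in
Theorem~\ref{thm:approx} cannot be replaced by $n-n^\eps$ for any fixed
$0<\eps<1$.
\end{corollary}

The proof occupies the next two subsections. In Section~\ref{sec:enc} we
construct two sets of words which a small transition system can keep apart only
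for positive instances. In Section~\ref{sec:proof} we make a monitor pay for
every confusion between these sets with one complete run of the counter.

\subsection{Encoding NEXPTIME computations}\label{sec:enc}
Fix a language $H$ in NEXPTIME. We consider inputs $\xi$ whose length $\nu$ is
sufficiently large.

\begin{lemma}\label{lem:gap}
From $\xi$ one can compute in polynomial time an alphabet $\Omega$ disjoint from
$\{0,1\}$, a number $U\ge1$ in binary, and NFAs for a set
$E=E\{0,1\}^*\sse\{0,1\}^+$ and for two disjoint sets
$R_0,R_1\sse\{0,1\}^*\Omega$ with the following properties. Call a word $xc$
with $x\in\{0,1\}^*$ and $c\in\Omega$ a \emph{round}, and call it \emph{legal}
if $x\notin E$.
\begin{enumerate}
\item If $\xi\in H$, then there is a deterministic transition system $\cD$ over
$\{0,1\}$ with at most $U$ states such that the state reached by $x$ determines
whether $x\in E$. If $x\notin E$, this state also determines for each
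$c\in\Omega$ an \emph{answer} $\beta\in\{0,1\}$ with $xc\notin R_{1-\beta}$.
\item If $\xi\notin H$, then for every state $p$ of every deterministic
transition system over $\{0,1\}\cup\Omega$ with at most $4^\nu U$ states there
are legal rounds $x\in R_0$ and $y\in R_1$ with $p\cdot x=p\cdot y$.
\end{enumerate}
\end{lemma}

\begin{proof}
A round will present a sequence of edges of a huge graph, and it will suffice to
remember one end of each edge. A constant gap for vertex cover is then
multiplied once per edge.

\paragraph{The graph.}
We use the scaled-up PCP theorem
$\mathrm{NEXPTIME}=\mathrm{PCP}(\mathrm{poly},1)$ \cite{BFL,ALMSS}, see
\cite[Chapter 11]{AB}. It provides a constant $\kappa\ge1$ and a polynomial-time
verifier which, from $\xi$ and $\rho\ge1$ random bits, computes $\kappa$
positions of a proof, reads the bits there, and accepts or rejects. Here $\rho$
is polynomial in $\nu$. If $\xi\in H$, some proof is accepted for all random
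strings. Otherwise each proof is accepted for at most half of them.

As in \cite{FGLSS}, let the vertices of a graph $G$ be the $2^{\rho+\kappa}$
pairs consisting of a random string and $\kappa$ bits read. A vertex is proper
if it makes the verifier accept and assigns equal bits to equal positions. Two
different vertices are adjacent unless both are proper and they agree on all
common positions. If $\xi\in H$, there is an independent set of size $2^\rho$.
Otherwise independent sets have size at most $2^{\rho-1}$. Put
$K=2^{\rho+\kappa}-2^\rho$ and $\gamma=1+2^{-\kappa-1}$. In the first case $G$
has a vertex cover of size $K$. In the second case all vertex covers have size
at least $\gamma K$.

Fix a rational constant $0<\eta<1$ with $(1-\eta)^2\gamma>1$. Let $t=\nu^2$ and
$\Lambda=8t\,4^\nu$, and let $M$ be the least power of two with
$M\ge3\Lambda K/\eta^3$. The graph $G'$ arises from $G$ by replacing each vertex
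by $M$ copies and each edge by all $M^2$ edges between the copies of its ends.
Its vertices are the bit strings of length $\rho+\kappa+\log_2M$, and a Boolean
circuit with fan-in two for adjacency can be built in polynomial time.

\paragraph{The languages.}
A \emph{block} is a bit string which lists two vertices $a,b$ of $G'$ and one
bit for each gate of the circuit. Let $D$ be its length. The block is
\emph{correct} if these bits are the gate values on input $(a,b)$ and the output
is $1$. This is a conjunction of polynomially many conditions on at most three
bits each.

Let $Z=2^D(KM)^t$ and $U=8tZ$. For $1\le i\le t$ define the integer $\ell_i$ by
\begin{equation}\label{eq:pad}
 Z\le 2^{\ell_i}(KM)^i<2Z .
\end{equation}
The numbers $\ell_1\ge\dots\ge\ell_t\ge1$ are polynomially bounded. A
\emph{history of depth $i\le t$} is a bit string $e_1\pi_1\cdots e_i\pi_i$,
where each $e_j$ is a block and each \emph{padding} $\pi_j$ has length $\ell_j$.
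Let $E$ consist of the bit strings which begin with a history of depth less than
$t$ followed by an incorrect block.

A \emph{test} is a Boolean function on the vertices of $G'$ which depends on at
most four bits. There are polynomially many tests. If two edges $\{a,b\}$ and
$\{a',b'\}$ are disjoint, then some test is $0$ on $a,b$ and $1$ on $a',b'$:
use one distinguishing bit for each of the four pairs in
$\{a,b\}\times\{a',b'\}$.

The alphabet $\Omega$ has a letter $\langle j,\theta\rangle$ for each
$1\le j\le t$ and each test $\theta$, and a letter $\langle l\rangle$ for each
$1\le l\le\ell_1$. The set $R_\beta$ consists of the following rounds, where $x$
is a history of some depth $i\ge1$:
\begin{itemize}
\item $x\langle j,\theta\rangle$, if $j\le i$ and $\theta$ has the value $\beta$
on both vertices of $e_j$;
\item $x\langle l\rangle$, if $l\le\ell_i$ and the $l$-th bit of the last
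padding $\pi_i$ is $\beta$.
\end{itemize}
The sets $R_0$ and $R_1$ are disjoint. An NFA for $R_\beta$ guesses $i$, the
last letter, and the values of the at most eight relevant bits, and it checks
them by counting positions. An NFA for $E$ guesses a block and a violated
condition. These NFAs have polynomial size.

\paragraph{The case $\xi\in H$.}
Fix a vertex cover of $G'$ of size $KM$. The system $\cD$ stores the current
block while reading it. When a correct block $e_j$ is complete, it keeps only an
end $v_j$ which lies in the cover. It also stores the current padding, and it
forgets the padding when the next block begins. It has one sink for $E$, and
another one for strings outside $E$ which are longer than all histories. After a
history it answers $\langle j,\theta\rangle$ by $\theta(v_j)$ and
$\langle l\rangle$ by the $l$-th stored padding bit, whenever these exist. All
other answers are arbitrary.

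Reading $e_i$ takes at most $(KM)^{i-1}2^D\le Z$ states. Reading $\pi_i$ takes
at most $(KM)^i2^{\ell_i+1}<4Z$ states. With the initial state and the sinks,
there are at most $5tZ+3\le U$ states.

\paragraph{The case $\xi\notin H$.}
Consider a system with at most $4^\nu U=\Lambda Z$ states, and assume that the
assertion fails for the state $p$. All histories below have correct blocks and
are read from $p$.

Two histories of depth $i$ with different last paddings reach different states,
because some letter $\langle l\rangle$ puts one into $R_0$ and the other into
$R_1$. So we can fix, for each $i$, a padding $\pi_i$ such that the histories of
depth $i$ ending in $\pi_i$ reach at most $\Lambda Z/2^{\ell_i}$ states. From
now on we use only these paddings, and we identify each edge of $G'$ with one of
its correct blocks. Let $P_i$ be the set of states reached by the remaining
histories of depth $i$. By (\ref{eq:pad}),
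\begin{equation}\label{eq:layer}
 |P_i|\le\Lambda(KM)^i .
\end{equation}

For $s\in P_i$ and $1\le j\le i$, let $A_{i,j}(s)$ be the set of edges which
occur as $e_j$ in a history of depth $i$ reaching $s$. Any two of these edges
intersect. Otherwise some letter $\langle j,\theta\rangle$ would put one of the
two histories into $R_0$ and the other into $R_1$. So if $|A_{i,j}(s)|\ge4$,
these edges have exactly one vertex in common, which we call their
\emph{centre}. We say that $s\in P_i$ \emph{represents} $(v_1,\dots,v_i)$ if,
for all $j\le i$, the set $A_{i,j}(s)$ has at least four edges and the centre
$v_j$. Let $W_i$ be the set of represented $i$-tuples. Then $|W_0|=1$ and
$|W_i|\le|P_i|$. We claim that for $1\le i\le t$
\begin{equation}\label{eq:grow}
 |W_i|\ \ge\ \bigl(|W_{i-1}|-\eta(KM)^{i-1}\bigr)\,(1-\eta)\,\gamma KM .
\end{equation}

For each $\tau\in W_{i-1}$ choose a state $s_\tau\in P_{i-1}$ representing it,
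and let $S_\tau\sse P_i$ be the set of states $s_\tau\cdot e\pi_i$, where $e$
ranges over the edges of $G'$. For $s\in S_\tau$ and $j<i$ we have
$A_{i,j}(s)\supseteq A_{i-1,j}(s_\tau)$, so both sets have the same centre.
Hence the sets $S_\tau$ are pairwise disjoint. By (\ref{eq:layer}) and the
choice of $M$, the number of tuples $\tau$ with $3|S_\tau|>\eta^2M^2$ is at most
\[
 \frac{3\Lambda(KM)^i}{\eta^2M^2}\ \le\ \eta(KM)^{i-1}.
\]
Take any other $\tau\in W_{i-1}$, and let $X=\{v\mid(\tau,v)\in W_i\}$. If an
edge $e$ has no end in $X$, then the state $s=s_\tau\cdot e\pi_i$ satisfies
$e\in A_{i,i}(s)$ and $|A_{i,i}(s)|\le3$. So there are at most
$3|S_\tau|\le\eta^2M^2$ such edges. Consequently, no edge of $G$ has two ends
which both have more than $\eta M$ copies outside $X$. In other words, the
vertices of $G$ with at least $(1-\eta)M$ copies in $X$ form a vertex cover.
Thus $|X|\ge(1-\eta)M\gamma K$, and (\ref{eq:grow}) follows.

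By induction, (\ref{eq:grow}) yields
$|W_i|\ge\bigl((1-\eta)^2\gamma\bigr)^i(KM)^i$. For $i=t$ we obtain from
(\ref{eq:layer}) that $\bigl((1-\eta)^2\gamma\bigr)^{\nu^2}\le8\nu^24^\nu$. This
is false for large $\nu$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:proof}
For the upper bound, guess a transition system with at most $\min(m,2^n)$ states
and check it in exponential time against the subset automaton of $\cA$.

For the lower bound, apply Lemma~\ref{lem:gap} to a NEXPTIME-complete language
$H$. Let $k$ be least such that $T=2^k-1\ge2^\nu U$. Then $T\le2^{\nu+1}U$. Put
$\Gam=\{0,1\}\cup\Omega$ and $\Sig=\Gam\cup\{d_1,\dots,d_k\}$. The automaton
$\cA$ has three parts, and all its states are final. The number $r$ is chosen
below.
\begin{itemize}
\item The \emph{checker} has its own initial states and a state with a loop for
every letter of $\Sig$. A word reaches this state if and only if it has a prefix
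in $E\cup\Gam^*\Omega E$. We call such a word \emph{spoiled}. Spoiled words are
good. All other arcs of the checker carry letters of $\Gam$.
\item The \emph{ring} consists of states $s_1,\dots,s_r$ and of the counter $C$
from Example~\ref{ex:counter}. The letters $0,1$ fix all these states. Each
letter of $\Omega$ maps $s_j$ to $s_{j+1}$ for $j<r$, maps $s_r$ to all of $C$,
and maps every state of $C$ to $s_1$. The letters $d_i$ fix $s_1,\dots,s_r$ and
act on $C$ as before.
\item The \emph{switch} has the initial state $s_0$. It consists of trim NFAs
for $R_0$ and $R_1$, attached so that a round leads from $s_0$ to $s_\beta$ if
and only if it belongs to $R_\beta$. Its arcs carry letters of $\Gam$, and they
end in $\{s_0,s_1\}$ exactly if they carry a letter of $\Omega$. The state $s_1$
is counted with the ring.
\end{itemize}
Let $n_0$ be the number of states other than $s_1,\dots,s_r$. It does not depend
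on $r$. We set
\[
 r=(n_0+1)^{\lceil1/\eps\rceil},\qquad n=r+n_0,\qquad m=T+\lfloor T/r\rfloor .
\]
Everything can be computed in polynomial time. Since $r$ is polynomial in $\nu$,
we may assume $2r(r+2)\le2^\nu$. The language $L=L(\cA)$ is an $\oo$-regular
safety property, hence monitorable.

Call the sets $\{s_1\},\dots,\{s_r\}$ and the subsets of $C$
\emph{configurations}. Each letter maps configurations to configurations, and
each configuration can be mapped to $\es$ by some word.

\paragraph{If $\xi\in H$, then $\mon(L)\le m$.}
As long as only letters of $\Gam$ occur, our monitor runs $\cD$ on the current
round and stores a \emph{mode}. The mode is either $s_0$, its initial value, or
one of the configurations $\{s_1\},\dots,\{s_r\},C$. If $\cD$ reports a string
of $E$, the monitor moves to the sink $\top$. On a letter of $\Omega$ it updates
the mode and restarts $\cD$. The mode $s_0$ is kept if the answer of $\cD$ is
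$0$, and it becomes $\{s_1\}$ if the answer is $1$. A configuration is replaced
by its image.

On the first letter $d_i$ the monitor abandons $\cD$. It moves from the mode
$s_0$ to the configuration $\es$, and from any other mode to its image. From
then on it just follows the configuration, with $\bot=\es$. A verdict is
reachable from every state.

The verdict $\top$ is given only on spoiled words. For an unspoiled
$x\in\Gam^*$, the property of the answers gives the following by induction on
the number of rounds. If the mode is $s_0$, then $I\cdot x$ avoids the ring. If
the mode is a configuration $P$, then $I\cdot x$ avoids the switch and meets the
ring in a subset of $P$. The first letter $d_i$ removes all states outside the
ring. Afterwards the set of reachable states is contained in the stored
configuration, so the verdict $\bot$ is correct. The number of states is at most
\[
 (r+2)U+(r+2^k)+1\ \le\ T+2(r+2)U\ \le\ m .
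\]

\paragraph{If $\xi\notin H$, then $\mon(L)>rT$.}
Assume there is a monitor with at most $rT\le4^\nu U$ states, and let $p_0$ be
its initial state. Applying Lemma~\ref{lem:gap} $r$ times, we find states
$p_1,\dots,p_r$ and legal rounds $x_i\in R_0$, $y_i\in R_1$ with
$p_{i-1}\cdot x_i=p_{i-1}\cdot y_i=p_i$. The $r$ words
\[
 z_i=x_1\cdots x_{i-1}\,y_i\,x_{i+1}\cdots x_r\,d_1\qquad(1\le i\le r)
\]
all lead the monitor to the same state. They are not spoiled, and $R_0$ and
$R_1$ are disjoint. Hence in $\cA$ we have $I\cdot z_i=\{s_{r-i+1}\}$.

Some word $v$ with $|v|<rT$ leads from that state of the monitor to a verdict.
No extension of $z_i$ is good, because configurations can be emptied. So all
words $z_iv$ are bad. Since $0^\oo$ is accepted from each state of the ring, we
conclude $s_j\cdot v=\es$ for all $1\le j\le r$.

While $v$ is read, count the letters of $\Omega$ seen so far. As long as the
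image of $s_j$ is nonempty, it lies in $C$ exactly when this count is congruent
to $-j$ modulo $r+1$. It can vanish only there, and it always enters as the full
set $C$. By Example~\ref{ex:counter}, at least $T$ letters from
$\{d_1,\dots,d_k\}$ are read while the count is congruent to $-j$. These $r$
residues are different, so $|v|\ge rT$, a contradiction.

Finally, $n^\eps\ge n_0+1$ implies $(n-n^\eps)\,m\le(r-1)(1+1/r)\,T\le rT$.
Since also $m\le rT$, both hardness assertions follow. \qed

\section{Conclusion and outlook}
For a B\"uchi automaton the two verdicts have very different prices. Once only
$\top$ is possible, polynomially many states suffice, and they can be found
efficiently. Once only $\bot$ is possible, a monitor may need exponentially many
states. In that case waiting for a single forbidden factor loses at most a
factor $n$.

Some questions remain. The optimal exponent in Theorem~\ref{thm:live} lies
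between $2$ and $4$. By Remark~\ref{rem:nfa}, every length bound in
Theorem~\ref{thm:ideal} is also a bound for reset words, but a monitor is not
forced to wait for one fixed word. The reduction for Theorem~\ref{thm:hard} uses
a growing alphabet, and we have not determined the threshold for a fixed one. It
also uses good words to dispose of incorrect blocks. We do not know whether the
same hardness holds for languages which have no good word at all.

\end{document}
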